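# Optimal Frequencies versus Residue Matching: Geometric Convergence and a Root-Exponential Barrier for Sums of Complex Exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two sequential methods for approximation in $L^2[-\pi,\pi]$ by exponentials $e^{i\omega t}$ with complex frequencies are compared. Both recalculate all the coefficients at every step. One chooses the frequency that best matches the residue. The other chooses the frequency that leaves the smallest error after recalculation. We prove that the second method converges geometrically on every sum of $n$ exponentials, with constants depending only on $n$. No separation of frequencies or bound on coefficients is assumed. For an arbitrary target, it attains the best $n$-term error up to a factor tending to 1 and a geometrically small remainder. We also prove that residue matching, with real or complex frequencies, either recovers a finite exponential sum exactly or has error at least $\exp(-C\sqrt N\log N)$ after $N$ steps, with $C$ depending on the run. Exact recovery is impossible when two frequencies are close. In that case residue matching needs, up to logarithms, at least the square of the number of terms that suffices for the other method.

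## 1 Introduction

A sequential method builds an approximation one term at a time. Each term has a linear parameter, the coefficient, and a nonlinear one, the frequency. Coefficients are easily recalculated by least squares, so the essential decision is the choice of the next frequency.

The usual choice is the frequency that best matches the residue, which gives Orthogonal Matching Pursuit. In introducing *Sequential Approximation with Optimal Coefficients (SAOC)*, [Romero 2000] objected that this rule ignores the interaction of the new vector with the old ones. His definition allows a range of rules, from residue matching to the *optimal frequency*, which minimizes the error after recalculation. He proved convergence and suggested that the extra freedom should save terms.

An optimal frequency is at least as good for a single step. This says little about later steps, because the two methods soon work with different subspaces. Their standard error bounds are the same, of order $N^{-1/2}$.

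We prove that the saving is real for nonharmonic Fourier series with complex frequencies, that is, for damped sinusoids. Let $f$ be a sum of $n$ exponentials on $[-\pi,\pi]$, and let $\delta\to0$ be the relative error required.

- With optimal frequencies, $C_n\log(1/\delta)$ terms suffice (Theorem 1). The result is stable under arbitrary perturbations of $f$.
- With residue matching, at least $c\,(\log(1/\delta)/\log\log(1/\delta))^2$ terms are needed, unless the method happens to select every frequency of $f$ exactly (Theorem 2). Here $c>0$ depends on the run.

Theorem 1 has two limitations. It needs the search to include complex frequencies, whereas Romero's Fourier example used real ones. Its proof also gives a poor dependence of $C_n$ on $n$.

The proof of Theorem 1 does not show that every step removes a fixed fraction of the error. It shows that, over a long run, optimal frequencies must accumulate where they force the true exponentials into the selected subspace. Theorem 2 rests on the opposite phenomenon: residue matching keeps its vectors too independent to permit fast convergence.

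Section 2 recalls the classical results used. Section 3 defines the methods and describes the space left after any sequence of selections. The main results are proved in Section 4. Sections 5 and 6 discuss earlier work and open questions.

## 2 Preliminaries

Put $v_\omega(t)=e^{i\omega t}/\|e^{i\omega\,\cdot}\|$ for $\omega\in\mathbb C$. An *$n$-term sum* is a combination of at most $n$ of these vectors. The distance from $f$ to the set of $n$-term sums is $\sigma_n(f)$.

We write $J(a,r)=(a-r,a+r)$, and $D(z,r)$ for a disc. A *dyadic* number is a power of 2. The symbols $\lesssim$ and $\asymp$ hide constants. These, like $c$ and $C$, may depend on $n$ and on the parameters $\tau,\eta$ introduced below. Other dependences are indicated.

The Fourier transform identifies $L^2[-\pi,\pi]$ with the Paley–Wiener space $PW\subset L^2(\mathbb R)$. Its reproducing kernels $k_z$ satisfy

$$\|k_x\|=1\quad(x\in\mathbb R),\qquad \|k_z\|\asymp e^{\pi|\operatorname{Im}z|}(1+|\operatorname{Im}z|)^{-1/2}, \tag{1}$$

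and $\log\|k_z\|$ is $\pi$-Lipschitz. The vector $v_\omega$ becomes the normalized kernel at $\bar\omega$. When working in $PW$ we relabel frequencies by conjugation.

Let $\Lambda$ be a list of $m$ frequencies, and let $Q(z)=\prod_{\lambda\in\Lambda}(z-\lambda)$. Denote by $H_\Lambda$ the functions in $PW$ divisible by $Q$, and by $\Pi_\Lambda$ the orthogonal projection onto $H_\Lambda$.

The space $H_\Lambda/Q$, with norm $\|QG\|$, has bounded point evaluations and no common zeros. Its norm is preserved by $G(z)\mapsto\overline{G(\bar z)}$ and by reflecting a nonreal zero. Theorems 22 and 23 of [de Branges 1968] therefore give the following.

**Orthogonal bases.** There is an entire function $A$ with simple real zeros such that, with $B=QA$, the functions $B(z)/(t-z)$, $A(t)=0$, form an orthogonal basis of $H_\Lambda$. There is a continuum of choices with disjoint zero sets.

We call these zeros *nodes*, and always choose them to avoid the finitely many frequencies under discussion. We also use the following result [Nazarov 1993].

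**Turán–Nazarov inequality.** Let $g$ be a $p$-term sum whose frequencies have imaginary parts at most $X$ in modulus. If $E$ is a subset of positive measure of an interval $I$, then

$$\sup_I|g|\le e^{X|I|}(C|I|/|E|)^{p-1}\sup_E|g|,$$

where $C$ is absolute.

## 3 Definition of the methods and basic properties

**Definition.** Given frequencies $\omega_0,\omega_1,\dots$, put $\Lambda_m=(\omega_0,\dots,\omega_{m-1})$, $\Pi_m=\Pi_{\Lambda_m}$ and $X_m=f-\Pi_mf$. The *gain* of $w$ for $F\in H_\Lambda$ is

$$\gamma(F,w)=\|F\|^2-\|\Pi_{(\Lambda,w)}F\|^2,\qquad \gamma(F)=\sup_{w\in\mathbb C}\gamma(F,w).$$

Fix $0<\tau\le1$.

(a) Step $m$ is *$\tau$-optimal* if $\gamma(\Pi_mf,\omega_m)\ge\tau\gamma(\Pi_mf)$.

(b) Step $m$ is *$\tau$-matching over $\Omega$* if $\omega_m\in\Omega$ and
$$|\langle f-X_m,v_{\omega_m}\rangle|^2\ge\tau\sup_{\omega\in\Omega}|\langle f-X_m,v_\omega\rangle|^2.$$

**Remarks.**

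- $X_m$ is the best approximation with the selected exponentials. A frequency selected again contributes $te^{i\omega t}$, then $t^2e^{i\omega t}$, and so on.
- The gain is continuous by (3) below. It vanishes at infinity because $v_\omega$ tends weakly to 0. Thus an optimal frequency exists.
- For $\tau<1$, repetitions can be avoided. Taking the better of a new $\tau$-optimal frequency and a best matching frequency gives an SAOC in Romero's original sense.

Define
$$u_\Lambda(z)=-\log\frac{\|\Pi_\Lambda k_z\|}{\|k_z\|}\ge0.$$
This measures how well the exponential at $z$ is already approximated, and it increases with $\Lambda$. Write $\bar u(z,r)$ for its mean on $|w-z|=r$.

**Lemma 1.** Let $u=u_\Lambda$.

(L1a) $u(z)\ge\bar u(z,r)+\sum_{\lambda\in\Lambda}\log^+\frac r{|\lambda-z|}-\pi r$. If $r=|\operatorname{Im}z|/2$, the term $\pi r$ can be replaced by an absolute constant.

(L1b) If $|z^*-z|\le2r$, then $\bar u(z^*,r/2)\lesssim u(z)+r$.

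**Proof.**

(L1a) Assume $u(z)<\infty$, and apply Jensen's formula to $F=\Pi_\Lambda k_z/\|\Pi_\Lambda k_z\|$. We have $\log|F(w)|\le\log\|k_w\|-u(w)$, with equality at $z$. Use the Lipschitz bound for the first assertion and (1) for the second.

(L1b) The function $\log\|\Pi_\Lambda k_w\|$ is subharmonic. Hence $\bar u(z^*,r/2)$ is at most $\pi r$ plus the mean of $u$ on $D(z^*,r/2)$. Since $u\ge0$, this mean is at most 36 times the mean on $D(z,3r)$. Apply (L1a). □

Give each node $t$ the mass $\mu_t=\|B(z)/(t-z)\|^{-2}$, and put $\kappa_w(t)=1/(t-w)$. Expansion in the orthogonal basis gives a conjugate-linear isometry $F\leftrightarrow R$ between $H_\Lambda$ and $L^2(\mu)$:

$$F(w)=B(w)\int\frac{\overline{R(t)}}{t-w}\,d\mu(t). \tag{2}$$

We use the same notation for gains on both sides. For $w$ not a node,

$$\gamma(R,w)=\frac{|\langle R,\kappa_w\rangle|^2}{\|\kappa_w\|^2},\qquad \|\Pi_\Lambda k_w\|=|B(w)|\,\|\kappa_w\|. \tag{3}$$

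At a node, $\gamma(R,t)=|R(t)|^2\mu_t$. The projection of a sum with frequency set $Z$ corresponds to a rational function $\sum_{z\in Z}c_z\kappa_z$.

Set $\rho(w,\omega)=|\langle\kappa_w,\kappa_\omega\rangle|/(\|\kappa_w\|\|\kappa_\omega\|)$. Selecting $\omega$ multiplies $\|\Pi_\Lambda k_w\|^2$ by $1-\rho(w,\omega)^2$, so

$$u_{(\Lambda,\omega)}(w)\ge u_\Lambda(w)+\tfrac12\rho(w,\omega)^2. \tag{4}$$

The imaginary part of $(w-\bar\omega)\langle\kappa_w,\kappa_\omega\rangle$ is $\operatorname{Im}w\,\|\kappa_w\|^2+\operatorname{Im}\omega\,\|\kappa_\omega\|^2$. Therefore

$$|\langle\kappa_w,\kappa_\omega\rangle|\ge\frac{|\operatorname{Im}w|\,\|\kappa_w\|^2}{|w-\bar\omega|}\qquad\text{if }\operatorname{Im}w\operatorname{Im}\omega\ge0. \tag{5}$$

Let $\nu(a,r)$ be the number of nodes in $J(a,r)$, and define

$$P(a,r)=\int\min\Big(1,\frac{r^2}{(t-a)^2}\Big)d\mu(t),\qquad M(a,r)=\int_{J(a,r)}\|\Pi_\Lambda k_x\|^2dx.$$

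As $r$ grows, $P(a,r)$ increases and $P(a,r)/r^2$ decreases. For $|w-a|\lesssim r$,

$$\frac{\sqrt{P(a,r)}}r\lesssim\|\kappa_w\|\lesssim\frac{\sqrt{P(a,r)}}{|\operatorname{Im}w|}. \tag{6}$$

The quantity $M$ does not depend on the nodes and decreases as $\Lambda$ grows. Since $H_\Lambda$ has codimension $m$,

$$0\le\|\Pi_\Lambda k_x\|\le1,\qquad\int_{\mathbb R}(1-\|\Pi_\Lambda k_x\|^2)\,dx=m. \tag{7}$$

A *bump* on $J(a,r)$ is a $C^2$ function supported there, with $|\varphi^{(j)}|\lesssim r^{-j}$ for $j\le2$.

**Lemma 2.** The following hold uniformly in $\Lambda$.

(L2a) $\displaystyle\int\frac{|B(x)|^2}{r^2+(x-a)^2}\,dx\lesssim\frac1{P(a,r)}$.

(L2b) $\nu(a,r)\le M(a,2r)+C\lesssim1+r$, and $M(a,r)\le\nu(a,2r)+C$.

(L2c) If $r\ge1$ and $S$ is a set of nodes in $J(a,r)$, then $\mu(S)\gtrsim(|S|/r)^2P(a,r)$.

(L2d) If $\varphi$ is a bump on $J(a,r)$, then $|\langle R,\varphi\rangle|\lesssim\sqrt{\gamma(R)P(a,r)}$. If also $\varphi=1$ on $J(a,r/2)$ and $|\omega-a|\le r/4$, then $|\langle R,(1-\varphi)\kappa_\omega\rangle|\lesssim\sqrt{\gamma(R)P(a,r)}/r$.

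**Proof.**

(L2a) Take $R=\kappa_w$ in (2), with $w=a+ir$. By (5), $|F(x)|\ge|B(x)|\,r\|\kappa_w\|^2/|x-w|$. Integrate the square, and use $\|F\|=\|\kappa_w\|$ and (6).

(L2b) The functions $e_t(x)=\sqrt{\mu_t}\,B(x)/(t-x)$ have norm 1, and $\sum_t|e_t(x)|^2=\|\Pi_\Lambda k_x\|^2$. By (L2a),

$$\sum_{t\in J(a,r)}\int_{\mathbb R\setminus J(a,2r)}|e_t|^2\lesssim\frac{\mu(J(a,r))}{P(a,r)}\le1,$$

$$\sum_{t\notin J(a,2r)}\int_{J(a,r)}|e_t|^2\lesssim\frac{P(a,r)}{r^2}\int_{J(a,r)}|B|^2\lesssim1.$$

These give the two assertions.

(L2c) The spectrum of $B$ lies in $[-\pi,\pi]$, so $B'$ is the convolution of $B$ with a fixed Schwartz function. Use this and $B(t)=0$ to bound $B(x)/(x-t)$ for $|x-t|\le1$. We obtain
$$\mu_t^{-1}\lesssim\int|B(x)|^2(1+|x-t|)^{-2}dx.$$
By (L2b), $\sum_{t\in S}(1+|x-t|)^{-2}\lesssim r^2/(r^2+(x-a)^2)$. Thus $\sum_{t\in S}\mu_t^{-1}\lesssim r^2/P(a,r)$. Apply the Cauchy–Schwarz inequality.

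(L2d) Extend $\varphi$ by $\tilde\varphi(x+iy)=(\varphi(x)+iy\varphi'(x))\chi(y/r)$, where $\chi$ is smooth, supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$. Then $|\bar\partial\tilde\varphi|\lesssim|y|/r^2$. The Cauchy–Pompeiu formula gives
$$\varphi=\frac1\pi\iint\bar\partial\tilde\varphi(w)\,\kappa_w\,dx\,dy.$$
Now use $|\langle R,\kappa_w\rangle|\le\sqrt{\gamma(R)}\|\kappa_w\|$ and (6). For the second assertion, apply the same formula to $(1-\tilde\varphi(w))/(w-\omega)$. □

We call $(a,r)$ *$\eta$-dense* if $M(a,r)\ge\eta r$. By (7), every pair with $r\ge m$ is 1-dense.

**Lemma 3.** There is $r_0=r_0(n,\eta)$ with the following properties.

(L3a) Let $(a,r)$ be $\eta$-dense, with $r\ge r_0$. Let $R\in L^2(\mu)$ and $R_1$ be rational of degree at most $n$, with $|R_1|\le|R|$ on $\mathbb R$. If $|w-a|\le r$ and $w$ is at distance at least $r/200$ from the poles of $R_1$, then
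$$|R_1(w)|^2P(a,r)\lesssim\gamma(R).$$

(L3b) Let $r_0\le h\le L$, and suppose $(a,r)$ is $\eta$-dense for $b$ dyadic values $r\in[h,L]$. Then
$$\frac{P(a,h)}{P(a,L)}\lesssim e^{-cb},\qquad\frac{P(a,L)/L^2}{P(a,h)/h^2}\lesssim e^{-cb}.$$

(L3c) Under the hypotheses of (L3b), let $\|\psi_1\|,\|\psi_2\|\lesssim1$ and
$$|\psi_1(t)|\lesssim\frac h{|t-a|\sqrt{P(a,h)}}\ \ (|t-a|\ge4h),\qquad|\psi_2(t)|\lesssim\frac1{\sqrt{P(a,L)}}\ \ (|t-a|\le L/4).$$
Then $|\langle\psi_1,\psi_2\rangle|\lesssim e^{-cb}$.

**Remark.** By (6), $\kappa_w/\|\kappa_w\|$ qualifies as $\psi_1$ if $|w-a|\le2h$, and as $\psi_2$ if $|w-a|=L$.

**Proof.** Let $(a,r)$ be dense, and let $E\subset\mathbb C$ have at most $4n$ points. By (L2b), $J(a,2r)$ contains at least $\eta r/2$ nodes. Divide it into $q$ equal cells. The cells within $100n$ cell lengths of $E$ contain $O(n^2(1+r/q))$ nodes. This is at most $\eta r/4$ if $q$, and then $r_0$, are large enough. By (L2c), one of the other cells $I$ satisfies

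$$|I|\asymp r,\qquad\operatorname{dist}(I,E)\ge100n|I|,\qquad\mu(I)\gtrsim P(a,r). \tag{8}$$

(L3a) Assume $R_1\ne0$. Let $E$ consist of the zeros and poles of $R$ and $R_1$, and let $t_0$ be the centre of $I$. On the double of $I$ we have $|R/R(t_0)-1|\le1/2$. Testing (L2d) with a nonnegative bump equal to 1 on $I$ gives
$$|R(t_0)|\mu(I)\lesssim\sqrt{\gamma(R)P(a,r)}.$$
Comparing linear factors gives $|R_1(w)|\lesssim|R_1(t_0)|\le|R(t_0)|$. Now use (8).

(L3b) Take $E=\{a\}$, so that $I\subset\{c'r\le|t-a|\le2r\}$. The definition of $P$ gives
$$P(a,2r)\ge P(a,c'r/2)+\tfrac34\mu(I),\qquad P(a,4r)\le4P(a,2r)-3\mu(I).$$
Thus, across a bounded range of scales about $r$, both $P$ and $P/r^2$ change by a fixed factor. Use a subfamily of the dense scales for which these ranges are disjoint and lie in $[h,L]$.

(L3c) We may assume $b\ge10$. Let $s$ be the median dense scale. By (L3b), both the norm of $\psi_1$ outside $J(a,s)$ and the norm of $\psi_2$ inside it are $\lesssim e^{-cb}$. □

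## 4 Main results

### 4.1 Where an optimal frequency can lie

In the next two lemmas, $R=\sum_{z\in Z}c_z\kappa_z$ with $|Z|\le n$.

**Lemma 4.** Assume the hypotheses of (L3b). If $\operatorname{Re}\omega=a$, $|\operatorname{Im}\omega|\le h$ and $\operatorname{dist}(a,Z)\ge2L$, then $\gamma(R,\omega)\lesssim e^{-cb}\gamma(R)$.

**Proof.** Assume $R\neq0$ and $b\ge10$, and decrease $L$ to the largest dense dyadic scale. Take a real bump $\varphi$ on $J(a,L)$ equal to 1 on $J(a,L/2)$. By (L3a), $\varphi R/\sqrt{\gamma(R)}$ qualifies as $\psi_2$ in (L3c). Hence
$$|\langle\varphi R,\kappa_\omega\rangle|\lesssim e^{-cb}\sqrt{\gamma(R)}\,\|\kappa_\omega\|.$$
By (L2d), (L3b) and (6), the same bound holds for $\langle R,(1-\varphi)\kappa_\omega\rangle$. □

The next lemma shows that a good frequency must correlate with kernels near the poles of $R$, at any scale where those poles have dense surroundings.

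**Lemma 5.** For each $z\in Z$, let $z^*$ satisfy $\operatorname{Re}z^*=\operatorname{Re}z=a_z$ and $r_z:=|\operatorname{Im}z^*|\ge|\operatorname{Im}z|$. Suppose that:

(a) $(a_z,20r_z)$ is $\eta_z$-dense and $r_z\ge r_0(n,\eta_z)$;

(b) either $z^*=z$, or both $|\omega-a_z|\ge4r_z$ and $\operatorname{Im}z^*\operatorname{Im}\omega\ge0$.

Let $\beta_z^2$ be the mean of $\rho(w,\omega)^2$ on $|w-z^*|=r_z/2$. Then
$$\sqrt{\gamma(R,\omega)}\le\sqrt{\gamma(R)}\sum_{z\in Z}C(n,\eta_z)\beta_z.$$

**Proof.** Put $P_z=P(a_z,r_z)$ and
$$\chi(t)=\prod_{z\in Z}\frac{t-z}{t-z^*},\qquad R_1=\chi R.$$
Then $|R_1|\le|R|$ on $\mathbb R$. The function $R_1$ has degree at most $n$, vanishes at infinity, and has poles only at the $z^*$.

Let $\Gamma$ be the boundary of $\bigcup_zD(z^*,r_z/2)$. On the real line,
$$R_1=\frac1{2\pi i}\oint_\Gamma R_1(w)\kappa_w\,dw.$$
A point $w\in\Gamma$ on the circle about $z^*$ is at distance at least $\max(r_\zeta/2,\ r_z/2-r_\zeta)\ge r_z/6$ from each $\zeta^*$. By (L3a) and (6), $|R_1(w)|\,\|\kappa_w\|\le C(n,\eta_z)\sqrt{\gamma(R)}/r_z$ there. Consequently

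$$|\langle R_1,\kappa_\omega\rangle|\le\sqrt{\gamma(R)}\,\|\kappa_\omega\|\sum_zC(n,\eta_z)\beta_z. \tag{9}$$

Put $\chi^\#(w)=\overline{\chi(\bar w)}$, so that $\langle R_1,\kappa_\omega\rangle=\langle R,\chi^\#\kappa_\omega\rangle$. Let $\Gamma'$ bound the union of the discs $D(\overline{z^*},r_z/2)$ with $z^*\ne z$. By (b), $\omega$ is outside these discs, and
$$\chi^\#\kappa_\omega=\chi^\#(\omega)\kappa_\omega+T,\qquad T=\frac1{2\pi i}\oint_{\Gamma'}\frac{\chi^\#(w)}{w-\omega}\,\kappa_w\,dw.$$
We have $|\chi^\#(\omega)|\ge(3/5)^n$, and $|\chi^\#|\le5^n$ on $\Gamma'$. Thus
$$|\langle R,T\rangle|\le C(n)\sqrt{\gamma(R)}\sum_{z^*\ne z}\frac{\sqrt{P_z}}{|\omega-a_z|}.$$
By (b), (5) and (6), each summand is at most an absolute constant times $\beta_z\|\kappa_\omega\|$. Combine this with (9). □

**Proposition 1.** For every $n$ and $\tau,\alpha\in(0,1]$ there are $c_*>0$ and $N_0$ with the following property. Let $N\ge N_0$, and let $g$ be an $n$-term sum with frequency set $Z$. Suppose at least $\alpha N$ steps $m<N$ satisfy
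$$\Pi_mg\ne0,\qquad\gamma(\Pi_mg,\omega_m)\ge\tau\gamma(\Pi_mg).$$
Let $\Lambda$ be the list just after the last of them. Then $u_\Lambda(z)>c_*N$ for some $z\in Z$.

**Remark.** Nothing is assumed about the other steps.

**Proof.** Put $u=u_\Lambda$, and suppose $u\le c_*N$ on $Z$. Write $M_m$ and $\rho_m$ for the quantities belonging to $\Lambda_m$. Constants in this proof may depend on $\alpha$. We will fix the parameters in the order
$$d,\ K,\ \eta_1,\ \theta,\ \delta,\ \eta_2,\ \varepsilon,\ c_*,\ N_0,$$
each depending only on $n,\tau,\alpha$ and its predecessors. The parameters $K$ and $N_0$ are large, and the others are small.

*Step 1. Most selections are far from $Z$.* By (L1a) with radius $2dN$, at most $(c_*+2\pi d)N/\log2$ selections lie within $dN$ of a given $z\in Z$. Choose $d$ small and $c_*\le d$. After discarding at most $\alpha N/4$ of our steps, we have $\operatorname{dist}(\omega_m,Z)\ge dN$.

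*Step 2. Some frequency of $g$ has non-dense surroundings.* Put $s_z=\max(\varepsilon N,|\operatorname{Im}z|)$. Associate with $z$ the centre $z^*=z$ if $|\operatorname{Im}z|\ge\varepsilon N$, and the two centres $a_z\pm i\varepsilon N$ otherwise.

Take $c_*\le\varepsilon$. By Lemma 1, $\bar u(z^*,s_z/2)\lesssim\varepsilon N$ for each centre. By (4), $\sum_m\rho_m(w,\omega_m)^2\le2u(w)$. After discarding at most $\alpha N/4$ more steps, the mean of $\rho_m(w,\omega_m)^2$ on each of these circles is $\lesssim\varepsilon$.

We claim that each remaining step has a $z\in Z$ with

$$|\operatorname{Im}z|\le N,\qquad|\omega_m-z|\le KN,\qquad M_m(a_z,20s_z)<20\eta_2s_z. \tag{10}$$

Suppose not, and apply Lemma 5 with the following choices.

- If $(a_z,20s_z)$ is $\eta_2$-dense, use the centre above, taking the one on the side of $\omega_m$ when there are two. Condition (b) holds for $\varepsilon\le d/5$. The contribution of $z$ is at most $C(\eta_2)\sqrt\varepsilon$.
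- Otherwise $|\operatorname{Im}z|\le N$ by (7), so $|\omega_m-z|>KN$. Use $z^*=a_z\pm iN$ on the side of $\omega_m$. All scales above $N$ are 1-dense. By (L3c), the contribution is at most $CK^{-c}$, with constants independent of $\eta_2$.

For $K$ large, and $\varepsilon$ small in terms of $\eta_2$, the sum is less than $\sqrt\tau$. This contradiction proves the claim. Keep at least $\alpha N/(2n)$ steps sharing the same $z$ in (10), and put $a=a_z$, $s=s_z$.

*Step 3. Many selections are away from the axis or in a non-dense interval.* Consider a retained step with $|\operatorname{Im}\omega_m|\le\theta N$. By Lemma 4, the pair $(\operatorname{Re}\omega_m,h)$ is $\eta_1$-dense at that step for at most $b_0(n,\tau,\eta_1)$ dyadic values $h\in[16\theta N,dN/4]$. Choose $\theta$ so that this range contains more than $2b_0$ dyadic values. With $\alpha'=\alpha/(8n)$, one of two cases occurs.

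(i) At least $\alpha'N$ retained selections lie in the same half-plane and have $|\operatorname{Im}\omega_m|>\theta N$. By symmetry, take it to be the upper one.

(ii) For a single $h$ in this range, at least $\alpha'N$ retained selections satisfy $|\operatorname{Im}\omega_m|\le h/16$ and $M_m(\operatorname{Re}\omega_m,h)<\eta_1h$.

In case (ii), divide $\mathbb R$ into cells of length $h/8$. For $\eta_1\le1/16$, each cell containing one of these real parts contributes at least $h/16$ to the integral (7) for $\Lambda$. There are therefore at most $16N/h$ such cells. Keep only the selections over the most occupied one, with centre $a'$. At least $\alpha'h/16$ remain, all in $D(a',h/8)$.

In either case let $m_0$ be the first step kept. From now on, use the representation (2) for $\Lambda_{m_0}$. Let $F\in H_\Lambda$ have norm 1, and put
$$\Phi=F/B,\qquad S=\sqrt{P(a,N)}/N.$$
The function $\Phi$ vanishes at all the selections kept, with multiplicities.

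We need a way to remove its poles. For real $x$ and $r>0$, let $p(w)=\prod(w-t)/r$, the product being over the $\nu=\nu(x,3r)$ nodes in $J(x,3r)$. Then $p\Phi$ is holomorphic in $D(x,3r)$. Separating these nodes from the others in (2), and using the Cauchy–Schwarz inequality, gives on $D(x,2r)$

$$|p\Phi|\lesssim5^\nu\frac{\sqrt{P(x,3r)}}r,\qquad\Big(\frac{|\operatorname{Im}w|}r\Big)^\nu\le|p(w)|\le5^\nu. \tag{11}$$

*Step 4. $\Phi$ is small in a half-plane.* For $\operatorname{Im}w\ge1$ we have
$$|\Phi(w)|\le\|\kappa_w\|\le C_0S\,|w-a+iN|,$$
with $C_0$ absolute. Hence
$$U(w)=-\log\frac{|\Phi(w)|}{C_0S\,|w-a+iN|}$$
is nonnegative and superharmonic there.

Let $|w-a|\le3N$ and $\operatorname{Im}w\ge2$. The Green function of this half-plane, with pole at height at least $\theta N$ and within $2KN$ of $a$, is at least $c(\theta,K)\operatorname{Im}w/N$ at $w$. In case (i), $U$ dominates the sum of $\alpha'N$ such Green functions.

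In case (ii), use (11) with $x=a'$ and $r=h/8$. By (L2b), $\nu\le\eta_1h+C$. Each zero in $D(a',r)$ supplies a Blaschke factor for $D(a',2r)$ of modulus at most $4/5$ on $D(a',r)$. Thus, on $D(a'+ir/2,r/4)$,
$$|\Phi|\le C(\theta,K)\,(4/5)^{\alpha'h/16}\,20^\nu S.$$
Choose $\eta_1$ small in terms of $\alpha'$. Then $U\ge c\theta N$ on this disc for large $N$. Outside it, the minimum principle bounds $U$ below by $c\theta N$ times the Green function with pole at its centre.

In both cases we obtain

$$|\Phi(w)|\lesssim NS\,e^{-c_1\operatorname{Im}w}\qquad(|w-a|\le3N,\ \operatorname{Im}w\ge2), \tag{12}$$

where $c_1>0$ is independent of $\delta$, $\eta_2$ and $\varepsilon$.

*Step 5. The smallness reaches $z$.* Use (11) with $x=a$ and $r=3s$. By (10) and (L2b), $\nu\le20\eta_2s+C$. On $D(a,2r)$ we have $|p\Phi|\lesssim5^\nu NS$. On $D(a+ir/2,r/4)$, (12) improves this by the factor $e^{-c_1r/4}$. The two-constants theorem yields
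$$|p\Phi|\lesssim5^\nu NS\,e^{-c_2s}\quad\text{on }D(a,r),$$
where $c_2$ is an absolute multiple of $c_1$.

On at least a third of the circle $|w-z|=\delta s$, we have $|\operatorname{Im}w|\ge\delta s/2$, and so $|p(w)|\ge(\delta/6)^\nu$. By (3) and (6), $|F(w)|/\|k_w\|\le|\Phi(w)|/\|\kappa_w\|\lesssim|\Phi(w)|/S$. Taking the supremum over $F$ gives, on that part of the circle,
$$u(w)\ge c_2s-\nu\log(30/\delta)-\log N-C.$$
Now (L1a) implies
$$u(z)\ge\big(c_2/3-\pi\delta-7\eta_2\log(30/\delta)\big)s-\log N-C(\delta).$$
Choose $\delta$, and then $\eta_2$, so that the bracket is at least $c_2/5$. Since $s\ge\varepsilon N$, we get $u(z)\ge c_2\varepsilon N/10$ for large $N$. This is a contradiction if $c_*<c_2\varepsilon/10$. □

### 4.2 Geometric convergence

Two further lemmas deal with the perturbation of the target and with the size of its coefficients.

**Lemma 6.** For every list $\Lambda$ of length $m$, every $f$ and every $n$-term sum $g$,
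$$\|\Pi_\Lambda f\|^2-\|f-g\|^2\lesssim(m+1)^{2/3}\gamma(\Pi_\Lambda f).$$

**Proof.** Let $W$ and $R$ represent $\Pi_\Lambda f$ and $\Pi_\Lambda g$, and put $\gamma=\gamma(W)$. Let $\Delta$ be the left side, assumed positive. Since $\|W-R\|\le\|f-g\|$, we have $R\ne0$ and
$$\operatorname{Re}\langle W,R\rangle\ge\tfrac12(\Delta+\|R\|^2)\ge\sqrt\Delta\,\|R\|.$$
It suffices to prove $|\langle W,R\rangle|\lesssim(m+1)^{1/3}\sqrt\gamma\,\|R\|$.

Let $E$ be the set of zeros and poles of $R$. Take a Whitney partition of unity $1=\varphi_0+\sum_I\varphi_I$ on $\mathbb R$. Here $\varphi_0$ is supported within bounded distance of $E$, and $\varphi_I$ is a bump on an interval with $2\le|I|\le\operatorname{dist}(I,E)\lesssim|I|$. There are $O(n)$ intervals of each dyadic size.

By (L2b), $\varphi_0$ meets $O(n)$ nodes. Since $|W(t)|^2\mu_t\le\gamma$, it contributes $\lesssim\sqrt\gamma\,\|R\|$.

On $I=J(a,r)$, the function $|R|$ is comparable to a constant $R_I$, and $\varphi_IR/R_I$ is a bump. Put $P_I=P(a,r)$ and $\nu_I=\nu(a,r)$. The bound at the nodes and (L2d) give
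$$|\langle W,\varphi_IR\rangle|\lesssim\sqrt\gamma\,R_I\min\big(\sqrt{\nu_I\mu(I)},\sqrt{P_I}\big).$$
By (L2c), this is $\lesssim\sqrt\gamma\,\|R\|\min(\sqrt{\nu_I},|I|/\nu_I)\le\sqrt\gamma\,\|R\|\,|I|^{1/3}$. The intervals with $|I|\le C(m+1)$ therefore satisfy the required total bound.

The larger intervals are 1-dense. By (L2b) and (L2c), $P_I\lesssim\mu(I)$, so $R_I\sqrt{P_I}\lesssim\|R\|$. Assign each one to a nearest point $\zeta\in E$. For $t\in I$ and $\zeta'\in E$, we have $|t-\zeta'|\asymp\max(|I|,|\zeta-\zeta'|)$. For fixed $\zeta$, the sizes thus split into at most $2n$ ranges, on each of which
$$R_I^2P_I\asymp\text{const}\cdot|I|^{2j}P(\operatorname{Re}\zeta,|I|)$$
with an integer $j$. By (L3b), this increases geometrically with the dyadic size if $j\ge0$, and decreases geometrically if $j<0$. Hence $\sum R_I\sqrt{P_I}\lesssim\|R\|$ over the larger intervals. □

**Lemma 7.** For every $n$-term sum $g$ and $0<\delta\le1/2$, there is an $n$-term sum $g'=\sum c_jv_{z_j}$ with
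$$\|g-g'\|\lesssim\delta\|g\|,\qquad\sum|c_j|\lesssim\delta^{1-n}\|g\|.$$

**Proof.** If $F\in PW$ vanishes at $z$, then $\|F/(\cdot-z)\|\lesssim\|F\|/(1+|\operatorname{Im}z|)$. This is immediate for $|\operatorname{Im}z|\ge1$. Otherwise it follows from (1) and the maximum principle on $D(z,2)$.

Multiplying $F(w)$ by $(w-z')/(w-z)$ moves its zero to $z'$. Therefore moving one frequency horizontally by $O(\delta(1+|\operatorname{Im}z|))$ changes the projection onto the span by $O(\delta)$. By moving the frequencies in turn, we can arrange that $|z_i-z_j|\ge\delta(1+|\operatorname{Im}z_i|)$ for $i\ne j$. Let $g'$ be the projection of $g$ onto the new span.

To bound $c_1$, assume by symmetry that $z_1=x+iy$ with $y\ge0$. Put $\ell=1/(1+y)$, $h_j=\min(\ell/n,1/|z_j-z_1|)$ and
$$F(w)=e^{-i\pi w}\int_0^\ell e^{i(w-x)t}dt\ \prod_{j\ne1}\frac{e^{ih_jw}-e^{ih_jz_j}}{1+|e^{ih_jz_j}|}.$$
This function is in $PW$, has norm $\lesssim\sqrt\ell$, and vanishes at the other frequencies. Since $\delta/n\le h_j|z_j-z_1|\le1$, (1) gives $|F(z_1)|\gtrsim\delta^{n-1}\|F\|\|k_{z_1}\|$. Pairing $F$ with $g'$ proves the bound. □

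**Theorem 1.** For every $n\ge1$ and $0<\tau\le1$ there are $c,C>0$, depending only on $n$ and $\tau$, with the following property. Let $f\in L^2[-\pi,\pi]$, and suppose that at least one of every two consecutive steps is $\tau$-optimal over $\mathbb C$. Then, for all $N$,
$$\|f-X_N\|\le\big(1+Ce^{-cN^{1/3}}\big)\sigma_n(f)+Ce^{-cN}\|f\|.$$
In particular, $\|f-X_N\|\le Ce^{-cN}\|f\|$ for every $n$-term sum $f$.

**Remarks.**

- The method does not use $n$. One run satisfies the inequality for all $n$.
- The free steps allow real signals to be treated by adding $-\bar\omega$ after each selected $\omega$.
- For $\tau<1$, geometric convergence is the best possible guarantee. For $f=v_0$, continuity allows a relative gain of exactly $\tau$ at every step, which gives error $(1-\tau)^{N/2}$.

**Proof.** We may assume that $f\ne0$ and that $N$ is large. Take $c_*$ from Proposition 1, with parameters $n$, $\tau/4$ and $\alpha=1/(4n+4)$. Fix an $n$-term sum $g=\sum c_jv_{z_j}$, and put
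$$\sigma=\|f-g\|,\qquad\xi=\sigma+e^{-c_*N}\sum|c_j|.$$

We claim that $\gamma(\Pi_mf)\le16\xi^2/\tau$ for some $m<N$. Suppose otherwise. The sets $Z_m=\{z_j:u_{\Lambda_m}(z_j)\le c_*N\}$ decrease with $m$. They are therefore equal to a fixed set $Z$ on a block of at least $(N+1)/(n+1)$ consecutive indices in $[0,N]$. At least $\alpha N$ steps that begin and end in this block are $\tau$-optimal.

Let $g_Z$ be the part of $g$ with frequencies in $Z$. Throughout the block,
$$\|\Pi_m(f-g_Z)\|\le\xi<\tfrac14\sqrt{\tau\gamma(\Pi_mf)}.$$
The square root of a gain is 1-Lipschitz in the vector. So at the $\tau$-optimal steps, $\Pi_mg_Z\ne0$ and $\gamma(\Pi_mg_Z,\omega_m)\ge\frac\tau4\gamma(\Pi_mg_Z)$. Proposition 1 now contradicts the definition of $Z$. This proves the claim.

Put $\Delta_m=(\|f-X_m\|^2-\sigma^2)_+$, a nonincreasing sequence. The claim and Lemma 6 give $\Delta_N\lesssim N^{2/3}\xi^2$. By Lemma 6 again, each $\tau$-optimal step between $N$ and $2N$ multiplies $\Delta_m$ by at most $1-cN^{-2/3}$. Hence
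$$\|f-X_{2N}\|\le\sigma+Ce^{-cN^{1/3}}\xi.$$

Finally, take an $n$-term sum whose error is arbitrarily close to $\sigma_n(f)$, and apply Lemma 7 with $\delta=e^{-c_*N/n}$. Using the resulting sum as $g$, both $\sigma$ and $\xi$ are at most $\sigma_n(f)+C\delta\|f\|$. Since the error is nonincreasing, the theorem follows after adjusting the constants. □

### 4.3 The barrier for residue matching

**Lemma 8.**

(L8a) Let $f$ be a finite exponential sum, let $|\Lambda|\le N$ with $N\ge1$, and put $F=\Pi_\Lambda f$. With constants depending only on $f$,
$$\sup_{x\in\mathbb R}|F(x)|^2\ge\frac cN\|F\|^2,\qquad\gamma(F,\omega)\le C(N/|\omega|)^c\|F\|^2.$$

(L8b) On the span of $p$ exponentials with frequencies of modulus at most $X$, the derivative $\partial$ has norm at most $Cp(p+X)$ in $L^2[-\pi,\pi]$, with $C$ absolute.

**Proof.**

(L8a) Normalize $\|F\|=1$, and let $R$ represent $F$. Take $h=CN$, with $C$ so large that the poles lie in $D(0,h/2)$ and Lemma 3 applies at all scales above $h$ with $\eta=1$. Apply (L3a) on $|w|=h$, and then the maximum principle to $wR(w)$ outside that circle. This shows that $R$ qualifies as $\psi_1$ in (L3c), which proves the second assertion.

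By (L3b), the norm of $R$ outside $J(0,s)$ is at most $1/4$ when $s$ is a large fixed multiple of $h$. Let $F_1$ correspond to the part inside. By (2),
$$|F_1(x)|^2\le4|B(x)|^2P(0,s)/x^2\qquad(|x|\ge2s).$$
By (L2a) and (L3b), $\int_{|x|>L}|F_1|^2\lesssim P(0,s)/P(0,L)$ is below $1/16$ when $L$ is a large fixed multiple of $s$. Thus $\int_{-L}^L|F|^2\ge3/4$, which proves the first assertion.

(L8b) Let $g$ belong to the span and have norm 1. Then $|g|\le1$ on a subset of $[-\pi,\pi]$ of measure at least $2\pi-1$. For $s=C(p+X)$, the Turán–Nazarov inequality gives
$$\int_{-\pi}^\infty|g(t)|^2e^{-2s(t+\pi)}dt\le2.$$
In this weighted inner product, $-2\operatorname{Re}\langle(\partial-s)g,g\rangle=|g(-\pi)|^2$. The trace of this quadratic form is $-2\operatorname{Re}\operatorname{tr}(\partial-s)\le2p(s+X)$. By symmetry, $|g(\pm\pi)|^2\le Cp(p+X)$.

In the original inner product, integration by parts now bounds the Hilbert–Schmidt norm of $\partial+\partial^*$ by $Cp(p+X)$. In an orthonormal basis that makes $\partial$ triangular, this bounds its off-diagonal part. The diagonal entries have modulus at most $X$. □

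**Theorem 2.** Let $f$ be a finite exponential sum, and let $\Omega=\mathbb R$ or $\mathbb C$. Suppose every step is $\tau$-matching over $\Omega$.

(T2a) Either $X_N=f$ for some $N$, or there is $C$, depending on $f$ and the run, such that
$$\|f-X_N\|\ge\exp(-C\sqrt N\log N)\qquad(N\ge2).$$

(T2b) The first alternative is impossible if $f$ has two distinct frequencies, with nonzero coefficients, at distance less than $\sqrt\tau/(\pi e)$.

**Proof.** Let $F=\Pi_mf\ne0$. On $D(\omega_m,1/\pi)$ we have
$$|F(w)|\le e\,\tau^{-1/2}|F(\omega_m)|.$$
For $\Omega=\mathbb C$, this follows from the Lipschitz bound on $\log\|k_w\|$. For $\Omega=\mathbb R$, use $|F(w)|\le e^{\pi|\operatorname{Im}w|}\sup_{\mathbb R}|F|$.

By the Schwarz lemma, $F$ has no zero closer than $\sqrt\tau/(\pi e)$ to $\omega_m$. Since $F$ vanishes at all earlier selections, the selections are separated by that distance. Exact recovery requires selecting every frequency of $f$, so (T2b) follows.

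For (T2a), suppose the run never recovers $f$. From here on, constants may depend on $f$ and the run. Let $Z$ be the set of the $n$ frequencies of $f$. Some $z_0\in Z$ is never selected.

By (L8a), for $m<N$,
$$\frac cN\le\frac{|\langle\Pi_mf,v_{\omega_m}\rangle|^2}{\|\Pi_mf\|^2}\le\min\Big(\|\Pi_mv_{\omega_m}\|^2,\ \frac{\gamma(\Pi_mf,\omega_m)}{\|\Pi_mf\|^2}\Big).$$
It follows that $|\omega_m|\le N^C$, and that the Gram matrix $G_N$ of the selected unit vectors satisfies

$$\det G_N=\prod_{m<N}\|\Pi_mv_{\omega_m}\|^2\ge(c/N)^N. \tag{13}$$

We show that a very small residue would force many near-dependences, contradicting (13). Return to the variable $t$ and put $Y=Z\cup\Lambda_N$. Its points are separated by a distance independent of $N$. By (L8b), the operators
$$T_{\zeta,\lambda}=\frac{\partial-i\lambda}{i(\zeta-\lambda)},\qquad\zeta\ne\lambda\text{ in }Y,$$
have norm at most $H=N^C$ on the span of the corresponding exponentials. Each one fixes $v_\zeta$, annihilates $v_\lambda$ and rescales the others.

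Write $r=f-X_N=\sum_{\lambda\in Y}c_\lambda v_\lambda$. The coefficient $c_{z_0}$ is nonzero and independent of $N$. For large $N$, let $j=\lceil\sqrt N\rceil$. Let $S$ consist of $j$ points of $Y\setminus Z$ with the largest coefficients, and put $b=\min_S|c_\lambda|$.

The part of $r$ supported on $S\cup Z$ has norm at most $\|r\|+Nb$. Applying the operators $T_{z_0,\lambda}$ to this part gives
$$|c_{z_0}|\le H^{j+n}(\|r\|+Nb).$$
Thus either $\|r\|\ge N^{-Cj}$, as required, or $b\ge N^{-Cj}$.

In the latter case, fix $\zeta\in S$. Apply to $r$ the product of the $T_{\zeta,\lambda}$ over $\lambda\in(S\cup Z)\setminus\{\zeta\}$. This shows that
$$\operatorname{dist}\big(v_\zeta,\ \operatorname{span}\{v_\lambda:\lambda\in\Lambda_N\setminus(S\cup Z)\}\big)\le H^{j+n}\|r\|/b\le N^{Cj}\|r\|.$$
Computing the Gram determinant with $S$ placed last gives $\det G_N\le(N^{Cj}\|r\|)^{2j}$. Together with (13),
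$$\|r\|\ge N^{-Cj}(c/N)^{N/(2j)}\ge\exp(-C\sqrt N\log N).$$
Enlarging $C$ covers the remaining values of $N$. □

**Corollary 1.** Let $f$ be an $n$-term sum, and run both methods over $\mathbb C$ with $\tau=1$. Suppose residue matching never recovers $f$ exactly, as happens whenever two frequencies of $f$ are closer than $1/(\pi e)$. Let $N_{\rm opt}(\delta)$ and $N_{\rm res}(\delta)$ be the numbers of steps needed to reach error $\delta\|f\|$. Then, for small $\delta$,
$$N_{\rm opt}(\delta)\le C_n\log\frac1\delta,\qquad N_{\rm res}(\delta)\ge c\left(\frac{\log(1/\delta)}{\log\log(1/\delta)}\right)^2,$$
where $c>0$ depends on $f$ and the run.

**Proof.** Invert the bounds of Theorems 1 and 2. □

## 5 Related work

### 5.1 General sequential methods

Residue matching with recalculated coefficients appears in [Pati et al. 1993]. The optimal rule is known as orthogonal least squares [Chen et al. 1989], and for sinusoids it goes back to [Vaníček 1969]. The question treated here is taken from [Romero 2000].

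The order $N^{-1/2}$ for absolutely summable coefficients is proved in [DeVore & Temlyakov 1996] and [Barron et al. 2008]. The opening computation of Lemma 6 comes from the latter. Entropy estimates improve the rate for compact dictionaries ([Siegel & Xu 2022], [Li & Siegel 2023]), but the dictionary of all exponentials is not compact.

Comparisons with the best $n$-term error are known under restricted isometry or sparse eigenvalue conditions ([Zhang 2011], [Das & Kempe 2011]). Those conditions fail here, because two exponentials can be arbitrarily close. The two selection rules are compared with regard to exact support recovery in [Soussen et al. 2013].

### 5.2 Kernels and exponential sums

Adaptive Fourier decomposition [Qian & Wang 2011] is the optimal rule for Szegő kernels, and our treatment of repeated frequencies follows it. The rates in recent work on that method remain of order $N^{-1/2}$ [Qian et al. 2026].

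Recovery by variants of Orthogonal Matching Pursuit is analysed in [Han et al. 2022] under a frequency gap. Algorithms that need no gap are given in [Chen et al. 2016] and [Cai et al. 2026a, 2026b]. They concern real frequencies, use different methods, and have much better dependence on $n$ than our proof.

For real frequencies, the first part of Lemma 7 is the frequency-shifting lemma of [Cai et al. 2026a]. The rational form of the Fourier coefficients of an exponential sum is exploited in [Cai et al. 2026b]. Formula (2) provides the corresponding form after an arbitrary projection.

That formula belongs to the theory of de Branges and of [Clark 1972]. Lemma 6 is in the spirit of the Bernstein inequalities of [Pekarskii 1984]. The determinant estimate (13) is modelled on the classical analysis of Leja points.

To our knowledge, neither the geometric bound of Theorem 1 nor the lower bound of Theorem 2 has been published before.

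## 6 Future work

- Does Theorem 1 hold for sums of undamped sinusoids when the search is restricted to real frequencies? Lemmas 4 and 5 compare the selected frequency with nonreal ones.
- Can the rate constant in Theorem 1 be taken of order $1/n$?
- Does residue matching attain root-exponential convergence? Theorem 2 gives only a lower bound on its error.
- Is there a similar separation in several variables, or for sigmoidal networks? The representation (2) relies on division by the zeros of a function of one variable.

## References

[Barron et al. 2008] Barron, A.R., Cohen, A., Dahmen, W. and DeVore, R.A. (2008). Approximation and learning by greedy algorithms. *Annals of Statistics* 36, 64–94.

[Cai et al. 2026a] Cai, D., Chen, X., Shao, X. and Wang, Y. (2026). Improved algorithms for learning Fourier-sparse signals. arXiv:2608.06385.

[Cai et al. 2026b] Cai, D., Chen, X., Shao, X. and Wang, Y. (2026). Learning Fourier-sparse signals and multiband signals. arXiv:2609.02977.

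[Chen et al. 1989] Chen, S., Billings, S.A. and Luo, W. (1989). Orthogonal least squares methods and their application to non-linear system identification. *International Journal of Control* 50, 1873–1896.

[Chen et al. 2016] Chen, X., Kane, D.M., Price, E. and Song, Z. (2016). Fourier-sparse interpolation without a frequency gap. arXiv:1609.01361.

[Clark 1972] Clark, D.N. (1972). One dimensional perturbations of restricted shifts. *Journal d'Analyse Mathématique* 25, 169–191.

[Das & Kempe 2011] Das, A. and Kempe, D. (2011). Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *Proc. ICML*.

[de Branges 1968] de Branges, L. (1968). Hilbert Spaces of Entire Functions. Prentice-Hall.

[DeVore & Temlyakov 1996] DeVore, R.A. and Temlyakov, V.N. (1996). Some remarks on greedy algorithms. *Advances in Computational Mathematics* 5, 173–187.

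[Han et al. 2022] Han, Y., Huang, Z., Wang, Y. and Zhang, R. (2022). Performance analysis of OMP in super-resolution. arXiv:2208.09111.

[Li & Siegel 2023] Li, Y. and Siegel, J.W. (2023). Entropy-based convergence rates of greedy algorithms. arXiv:2304.13332.

[Nazarov 1993] Nazarov, F.L. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* 5 (4), 3–66.

[Pati et al. 1993] Pati, Y.C., Rezaiifar, R. and Krishnaprasad, P.S. (1993). Orthogonal matching pursuit: recursive function approximation with applications to wavelet decomposition. *Proc. 27th Asilomar Conference*, 40–44.

[Pekarskii 1984] Pekarskii, A.A. (1984). Inequalities of Bernstein type for derivatives of rational functions, and inverse theorems of rational approximation. *Matematicheskii Sbornik* 124, 571–588.

[Qian & Wang 2011] Qian, T. and Wang, Y.B. (2011). Adaptive Fourier series: a variation of greedy algorithm. *Advances in Computational Mathematics* 34, 279–293.

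[Qian et al. 2026] Qian, T., Wu, Y., Qu, W. and Wang, Y. (2026). Selecting the optimal parameters results in double interpolation: Double AFD. arXiv:2604.23358.

[Romero 2000] Romero, E. (2000). Function approximation in Hilbert spaces: a general sequential method and a particular implementation with neural networks. Report, Universitat Politècnica de Catalunya.

[Siegel & Xu 2022] Siegel, J.W. and Xu, J. (2022). Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Transactions on Information Theory* 68, 3354–3361.

[Soussen et al. 2013] Soussen, C., Gribonval, R., Idier, J. and Herzet, C. (2013). Joint k-step analysis of orthogonal matching pursuit and orthogonal least squares. *IEEE Transactions on Information Theory* 59, 3158–3174.

[Vaníček 1969] Vaníček, P. (1969). Approximate spectral analysis by least-squares fit. *Astrophysics and Space Science* 4, 387–391.

[Zhang 2011] Zhang, T. (2011). Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory* 57, 6215–6221.
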